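\documentclass[12pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Imb}{\mathrm{Imb}}
\newcommand{\pen}{\mathrm{pen}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Minimax Boosting for Interval-censored Regression at Every Noise Level and Inspection Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting has recently been extended to interval-censored responses through a censoring unbiased transformation. Its optimality theory covers one feature and treats the estimated transformation as exact. We construct a boosting method that estimates neither the survivor function nor the inspection density. Suppose that the regression function has Sobolev smoothness $v>0$ in $p$ features, the errors have variance at most $\sigma^2$, and each of $n$ subjects is inspected with intensity of order $m$. The mean integrated squared error of the method is then at most a constant times
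\[
\left(\frac{\sigma^2+\sigma/m}{n}\right)^{\frac{2v}{2v+p}}+(nm)^{-\frac{2v}{v+p}}+n^{-\frac{2v}{p}},
\]
and a matching lower bound holds uniformly in $n$, $m$ and $\sigma$. The error distribution, the feature density and the inspection intensity are unknown and need not be continuous. Under finite follow-up, the rate holds for the regression function up to an additive constant, which vanishes for symmetric errors and in general contributes an unavoidable term of order $\sigma^4$. A rank-based tuning rule adapts to $v$ and $\sigma$, with a logarithmic loss in the last term only.
\end{abstract}

\section{Introduction}
The $L_2$Boost algorithm estimates a regression function by repeatedly fitting a base learner to residuals \citep{Friedman2001}. With complete data and smoothing splines, it attains the minimax rate over Sobolev classes \citep{BY2003}. In many survival studies, however, residuals cannot be computed, because one learns only whether the event has occurred by each of a few inspection times.

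\citet{BYH2026} addressed this difficulty with a {\it censoring unbiased transformation} (CUT), which replaces the response by its conditional mean given the observed interval. Their Theorem 3 states that the resulting algorithm attains the rate $n^{-2v/(2v+1)}$ for a single feature. The proof, through their Proposition 4, takes the estimated transformed responses to be exactly unbiased and uncorrelated. These properties hold when the transformation uses the true conditional survivor function, but that function already determines the regression function, and the error of estimating it does not enter their bound. The stated rate also does not show how accuracy depends on the frequency of inspection. This paper resolves both matters.

\subsection{Literature Review}
Unbiased transformations for censored regression go back to \citet{BJ1979} and \citet{FG1994}. For binary and interval-censored responses, \citet{Lewbel2000} and \citet{Zheng2008} used transformations that divide by the inspection density and do not involve the survivor function.

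The strongest result we know for the regression function is that of \citet{Efromovich2024}. For current status data, that is, one inspection per subject, he obtained the classical rate, the sharp asymptotic constant and adaptive estimators, with an extension to several predictors. His theory requires mild smoothness of the nuisance functions. Rates are also available for a smooth conditional distribution function \citep{Plancade2013, WZ2026} and for partially linear transformation models \citep{Yuan2025}. These works describe the dependence on $n$ for a fixed inspection scheme.

Rates that are uniform in the noise level are known in neighboring problems. For uncensored data with Gaussian noise and $v>p/2$, \citet{DeVore2025} obtained the squared rate
\begin{equation}\label{eq:R0}
\mathcal R_n^0\triangleq(\sigma^2/n)^{2v/(2v+p)}+n^{-2v/p}.
\end{equation}
The exponent $v/(v+p)$ is familiar from boundary estimation \citep{KT1993}. For a scalar mean and non-adaptive one-bit queries designed by the statistician, \citet{LS2025, LS2026} identified a sample cost that is linear in $\sigma$ and studied its dependence on the number of intervals per query. We know of no result that gives the joint dependence on sample size, noise level and inspection frequency for interval-censored nonparametric regression.

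\subsection{Our Contributions}
We keep the regression model of \citet{BYH2026} and strengthen their optimality theorem as follows.
\begin{itemize}
\item We propose $L_2$Boost-BAL, which rebuilds the transformation at each iteration from balancing weights. Its risk bound (Theorem \ref{thm1}) accounts for every estimated quantity and holds in every dimension $p$ and for every $v>0$. No smoothness of any nuisance function is assumed.
\item We determine the minimax risk up to constants, simultaneously in $n$, $m$ and $\sigma$ (Theorem \ref{thm2} and Corollary \ref{cor1}). Censoring raises the effective variance from $\sigma^2$ to $\sigma^2+\sigma/m$ and creates the additional term $(nm)^{-2v/(v+p)}$. The uncensored rate is retained exactly when $m$ is at least of order $\min(1/\sigma,n^{v/p})$ (Corollary \ref{cor2}).
\item We give a tuning rule that uses neither $v$ nor $\sigma$ (Theorem \ref{thm3}), whereas the optimal number of iterations in \citet{BYH2026} depends on $v$.
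\end{itemize}

Several ingredients are borrowed. Repeated imputation is due to \citet{BJ1979}, and boosting with Huber residuals to \citet{Friedman2001}. Minimizing a worst-case imbalance, and analyzing it by comparison with inverse probability weights, follows \citet{Kallus2020} and \citet{HW2021}. Dyadic regions around a pilot estimate appear in \citet{LS2025}, and refining the resolution on fresh batches is a multilevel Monte Carlo device \citep{Krieg2019}. The tuning rule combines the rank correlation of \citet{Han1987} with the median-of-means comparisons of \citet{LM2020} and \citet{LL2020}. The new step is Proposition \ref{prop2}, which shows that balancing each dyadic region separately makes the error of the transformation shrink together with the error of the current fit.

\section{Preliminaries}
Let $Y$ be a survival time and $X\in\mathcal X=[0,1)^p$ a feature vector. For a known strictly increasing $g$, such as the logarithm, consider the model
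\begin{equation}\label{eq:model}
Z\triangleq g(Y)=\phi(X)+\epsilon,\qquad E(\epsilon)=0,\quad \var(\epsilon)\le\sigma^2 .
\end{equation}
We work on the scale of $Z$ throughout. The distribution function $F$ of $\epsilon$ is unknown. The function $\phi$ satisfies $\|\phi\|_\infty\le B$ and lies in a ball of the Sobolev space $\mathcal W^{(v,2)}(\mathcal X)$. Errors are measured by $\|f\|^2\triangleq\int f^2\,dP_X$, and $\dist$ denotes distance in this norm. For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For an interval $K$, $|K|$ is its length.

Our base learners are dyadic trees with polynomial leaves. Let $\mathcal Q_k$ be the partition of $\mathcal X$ into $2^{kp}$ cubes of side $2^{-k}$; we call $k$ the {\it depth}. Fix an integer $r\ge0$ with $v\le r+1$. Let $\mathcal P_k$ be the space of functions that are polynomials of total degree at most $r$ on each $Q\in\mathcal Q_k$. For $x\in Q$, let $b_Q(x)\in[0,1]^s$, with $s=\binom{p+r}{p}$, list the monomials of degree at most $r$ in the coordinates that rescale $Q$ to $[0,1)^p$, the constant monomial first. Set $b_Q(x)=0$ for $x\notin Q$.

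\section{Problem and Methodology}
\subsection{Interval-censored Data}
Subject $i$ has a finite, possibly random, number $M_i$ of inspection times, whose images under $g$ are $U_{i1},\ldots,U_{iM_i}$. We observe independent and identically distributed copies
\[
\mathcal O_i=\{X_i,\ (U_{ij},\Delta_{ij}):j=1,\ldots,M_i\},\qquad \Delta_{ij}\triangleq I(Z_i\le U_{ij}),\qquad i=1,\ldots,n.
\]
The error $\epsilon_i$ is independent of the features and the inspection times. Inspections need only cover the bounded window $W\triangleq[-B-2a,B+2a]$, where $a>0$ and $\sigma\le a/2$. Thus $Z_i$ may be unbounded, and left and right censoring are allowed. With $N_i(K)\triangleq\#\{j:U_{ij}\in K\}$, we assume that for a constant $\kappa\geq1$, every $x$ and every interval $K\subseteq W$,
\begin{equation}\label{eq:visits}
E\{N_i(K)\mid X_i=x\}\ge m|K|,\qquad E\{N_i(K)^2\mid X_i=x\}\le\kappa\left(m|K|+m^2|K|^2\right).
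\end{equation}
For example, $M$ conditionally independent inspections, with a conditional density bounded above and away from zero on $W$, satisfy (\ref{eq:visits}) with $m$ proportional to $M$. The case $M=1$ gives current status data. Appendix \ref{app:rc} collects the conditions. The method uses $a$, $B$ and $m$, but not $\kappa$, so $m$ may be understated by a fixed factor. Write
\[
\omega(t)\triangleq t^2+t/m,\qquad V\triangleq\omega(\sigma)=\sigma^2+\sigma/m .
\]

A bounded window does not reveal the tails of $F$, and hence does not reveal its mean. It does reveal the Huber location of $F$. Let $\psi(z)\triangleq\max\{-a,\min(z,a)\}$.

\begin{proposition}\label{prop1}
Under condition (C2), there is a unique $c_F$ with $E\{\psi(\epsilon-c_F)\}=0$. It satisfies $|c_F|\le\sigma^2/(3a)$, and $c_F=0$ if $\epsilon$ is symmetric or $|\epsilon|\le a$ almost surely. Moreover, with $\Psi(\delta)\triangleq E\{\psi(\epsilon-c_F+\delta)\}$ and $\pi_0\triangleq a/\{24(B+a)\}$,
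\begin{equation}\label{eq:contract}
|\delta-\Psi(\delta)|\le(1-\pi_0)|\delta|\qquad\text{for }|\delta|\le2(B+a).
\end{equation}
\end{proposition}

We put $\phi^*\triangleq\phi+c_F$ and $\epsilon^*\triangleq\epsilon-c_F$. If $Z$ is known to lie in a bounded interval covered by the inspections, then no margin is needed and one can arrange that $\phi^*=\phi$; see Appendix \ref{app:rc}.

\subsection{Boosting with a Balanced Transformation}
Let $f$ be the current fit, $\bar f$ its truncation to $[-B-a,B+a]$, and $T_{ij}\triangleq U_{ij}-\bar f(X_i)$. Define
\[
\chi(t,z)\triangleq I(t<z)-I(t<0),\qquad\text{so that}\qquad\psi(z)=\int_{-a}^a\chi(t,z)\,dt .
\]
Although the residual $Z_i-\bar f(X_i)$ is unobserved, $\chi\{T_{ij},Z_i-\bar f(X_i)\}=I(T_{ij}\ge0)-\Delta_{ij}$ is observed. We therefore replace the integral by a weighted sum over the $T_{ij}$. The weights are chosen so that this replacement is accurate on average within each leaf.

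Let $\mathcal K$ be the family of {\it shells} $\pm(2^{-l-1}a,2^{-l}a]$, $l=0,1,\ldots$, which partition $[-a,a]\setminus\{0\}$. For weights $w_{ij}$ and $K\in\mathcal K$, set
\[
A_{i,K}(z)\triangleq\sum_{j:T_{ij}\in K}w_{ij}\chi(T_{ij},z),\qquad A_i\triangleq\sum_{K\in\mathcal K}A_{i,K},\qquad\psi_K(z)\triangleq\int_K\chi(t,z)\,dt .
\]
Given a batch $\mathcal B$ of subjects and a cube $Q\in\mathcal Q_k$, the {\it imbalance} in shell $K$ is
\begin{equation}\label{eq:imb}
\Imb_{Q,K}(w)\triangleq\sup_{\theta\in\mathbb R^s}\left|\sum_{i\in\mathcal B}b_Q(X_i)\,(A_{i,K}-\psi_K)\left(f(X_i)-\bar f(X_i)+b_Q(X_i)^\top\theta\right)\right|_\infty .
\end{equation}
It involves only the weights with $X_i\in Q$ and $T_{ij}\in K$. For each pair $(Q,K)$, we choose these weights to minimize the convex function (\ref{eq:imb}) subject to $0\le w_{ij}\le1/m$, taking the minimizer of smallest Euclidean norm. The weights do not use the indicators $\Delta_{ij}$ of the batch. The transformed response is
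\begin{equation}\label{eq:yhat}
\hat Y_i\triangleq\bar f(X_i)+A_i\{Z_i-\bar f(X_i)\}=\bar f(X_i)+\sum_{j:\,0<|T_{ij}|\le a}w_{ij}\{I(T_{ij}>0)-\Delta_{ij}\}.
\end{equation}
One boosting step fits the residuals $\hat Y_i-f(X_i)$ by ridge regression in each leaf:
\begin{equation}\label{eq:step}
f^+\triangleq f+\sum_{Q\in\mathcal Q_k}b_Q^\top\hat\theta_Q,\qquad
\hat\theta_Q\triangleq\argmin_{\theta}\Bigg[\sum_{i\in\mathcal B:X_i\in Q}\left\{\hat Y_i-f(X_i)-b_Q(X_i)^\top\theta\right\}^2+|\theta|^2\Bigg].
\end{equation}

Algorithm \ref{alg1} repeats this step with increasing depths and batch sizes. The batches can be taken disjoint because $\sum_{q\geq1}(2q^2)^{-1}<1$.

\begin{algorithm}[ht]
\caption{$L_2$Boost-BAL with final depth $J$}\label{alg1}
\begin{algorithmic}[1]
\State Set $\tilde t=\lceil\log^2n\rceil$, and set $f^{(0)}=0$ unless another starting value is supplied.
\For{$t=1,\ldots,\tilde t$}
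\State put $q=\tilde t-t+1$ and $k_q=\max(0,J-2\lceil\log_2q\rceil)$;
\State take a batch of $n_q=\lfloor n/(2q^2)\rfloor$ subjects not used before;
\State compute the weights and the responses (\ref{eq:yhat}) with $f=f^{(t-1)}$ and depth $k_q$;
\State set $f^{(t)}=f^+$ as in (\ref{eq:step}).
\EndFor
\State Return $\hat f_J=f^{(\tilde t)}$.
\end{algorithmic}
\end{algorithm}

\subsection{Choice of the Depth}
The prediction error of a candidate $f$ cannot be computed from censored data. We compare candidates by the concordance between their residual inspection times and the observed statuses:
\[
h_f(\mathcal O_1,\mathcal O_2)\triangleq m^{-2}\sum_{j:U_{1j}\in W}\ \sum_{j':U_{2j'}\in W}(\Delta_{1j}-\Delta_{2j'})\sign\{U_{1j}-f(X_1)-U_{2j'}+f(X_2)\}.
\]
This criterion is unchanged when a constant is added to $f$, so the last step of Algorithm \ref{alg2} re-estimates the level.

\begin{algorithm}[ht]
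\caption{Adaptive $L_2$Boost-BAL}\label{alg2}
\begin{algorithmic}[1]
\State Split the sample into three parts of size $\lfloor n/3\rfloor$. Let $\mathcal J=\{J\ge0:2^{Jp}\le n/\log^3n\}$.
\State For each $J\in\mathcal J$, run Algorithm \ref{alg1} on the first part, truncate the output to $[-B-a,B+a]$, and project it onto $\mathcal P_J$ in $L_2(dx)$. Call the result $f_J$.
\State Form $L=\lceil\log^2n\rceil$ disjoint blocks of size $n'=\lfloor\lfloor n/3\rfloor/L\rfloor$ from the second part. Let $\hat C_l(f)$ be the average of $h_f$ over the pairs of distinct subjects in block $l$.
\State With $\pen_J=\{2^{Jp}/(nm)\}^2$ and $\hat M_l(J)=\pen_J-\hat C_l(f_J)$, choose
\[
\hat J\in\argmin_{J\in\mathcal J}\ \max_{J'\in\mathcal J}\ \med_{1\le l\le L}\{\hat M_l(J)-\hat M_l(J')\}.
\]
\State Run Algorithm \ref{alg1} on the third part with final depth $0$ and starting value $f_{\hat J}$. Return its output $\hat f^{\rm AD}$.
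\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
Unless stated otherwise, the positive constants $c$, $C$, $n_0$, $N_0$, $\mu_0$ and $\gamma$ depend only on $p,r,v,a,B,\kappa$ and the Sobolev radius. In particular, they do not depend on $n$, $m$, $\sigma$ or the unknown distributions. The values of $c$ and $C$ may change from line to line. Proofs are in Appendix \ref{app:proofs}. Define
\begin{equation}\label{eq:rate}
\mathcal R_n\triangleq\left(\frac{\sigma^2+\sigma/m}{n}\right)^{\frac{2v}{2v+p}}+(nm)^{-\frac{2v}{v+p}}+n^{-\frac{2v}{p}},\qquad
D_*\triangleq\min\left\{\left(\frac nV\right)^{\frac p{2v+p}},(nm)^{\frac p{v+p}},n\right\},
\end{equation}
with $1/0=\infty$. Then $D_*^{-2v/p}\le\mathcal R_n\le3D_*^{-2v/p}$.

\subsection{Upper Bound}
We begin with the effect of a single iteration.

\begin{proposition}\label{prop2}
Assume (C1)--(C3) and $\|\phi\|_\infty\le B$. There are $\gamma\in(0,1)$ and $\mu_0\ge2$ such that, for every nonrandom $f\in L_2(P_X)$ and every batch and depth with $\mu\triangleq|\mathcal B|2^{-kp}\ge\mu_0$,
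\[
E\|f^+-\phi^*\|^2\le\gamma\|f-\phi^*\|^2+C\left\{\dist^2(\phi^*-f,\mathcal P_k)+\frac V\mu+\frac1{(m\mu)^2}\right\}.
\]
\end{proposition}

When the current fit has error $e$, the transformed residuals have second moment at most of order $\omega(\sigma+e)$. Improving the fit therefore reduces the noise in the next iteration. Iterating the proposition gives the main result.

\begin{theorem}\label{thm1}
Assume (C1)--(C4). There is $N_0$ such that, whenever $D\triangleq2^{Jp}\le n/N_0$,
\begin{equation}\label{eq:thm1}
E\|\hat f_J-\phi^*\|^2\le C\left\{D^{-2v/p}+\frac{VD}n+\left(\frac D{nm}\right)^2\right\}.
\end{equation}
In particular, if $n\ge n_0$ and $J$ is the largest integer with $2^{Jp}\le D_*/N_0$, then
\[
E\|\hat f_J-\phi^*\|^2\le C\mathcal R_n .
\]
\end{theorem}

For $p=1$ and fixed $m$ and $\sigma>0$, this is the rate $n^{-2v/(2v+1)}$ of \citet[Theorem 3]{BYH2026}, now obtained with the estimation of the transformation taken into account. For fixed $m$ and $\sigma\le n^{-v/(v+p)}$, the rate improves to $n^{-2v/(v+p)}$, which is faster than $1/n$ when $v>p$.

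\subsection{Minimax Optimality}
The next theorem shows that all three terms of $\mathcal R_n$ are needed under every admissible inspection scheme.

\begin{theorem}\label{thm2}
Fix any joint law of the features and inspection times that satisfies (C1) and (C3). Let $0\le\sigma\le a/2$ and $n\geq n_0$. The estimators $\hat f$ below may depend on this law.
\begin{itemize}
\item[(a)] There is a symmetric distribution $F_\sigma$ supported in $[-\sigma,\sigma]$ such that, even if $F=F_\sigma$ is known,
\[
\inf_{\hat f}\ \sup_{\phi\text{ satisfying (C4)}}E\Big\{\inf_{y\in\mathbb R}\|\hat f-\phi-y\|^2\Big\}\ge c\mathcal R_n .
\]
\item[(b)] If follow-up is finite, so that $U_{ij}\le\bar u<\infty$ for all $i,j$, then
\[
\inf_{\hat f}\ \sup_{(F,\phi)\text{ satisfying (C2), (C4)}}E\|\hat f-\phi\|^2\ge c\sigma^4,
\]
where $c$ may also depend on $\bar u$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor1}
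Under (C1)--(C4) and for $n\ge n_0$, the minimax risk for $\phi$ up to an additive constant is of exact order $\mathcal R_n$. The minimax risk for $\phi$ itself is of exact order $\mathcal R_n$ over symmetric errors, and also over errors bounded by $a$. Over all errors, with finite follow-up, it is of exact order $\mathcal R_n+\sigma^4$. These orders are the same whether or not the law of the features and inspection times is known.
\end{corollary}

Part (b) of Theorem \ref{thm2} explains why Theorem \ref{thm1} is stated for $\phi^*$. With a finite study period and only a variance bound on the errors, no method is consistent for the level of $\phi$ throughout the model. Comparing $\mathcal R_n$ with the uncensored rate (\ref{eq:R0}) tells us how often subjects must be inspected.

\begin{corollary}\label{cor2}
Along any sequence of triples $(n,m,\sigma)$, the ratio $\mathcal R_n/\mathcal R_n^0$ is bounded if and only if $m\max(\sigma,n^{-v/p})$ is bounded away from zero.
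\end{corollary}

\subsection{Adaptation}
\begin{theorem}\label{thm3}
Assume (C1)--(C4). The estimator $\hat f^{\rm AD}$ does not use $v$, $\sigma$, $\kappa$ or the Sobolev radius, and for $n\ge n_0$,
\[
E\|\hat f^{\rm AD}-\phi^*\|^2\le C\left\{\mathcal R_n+\left(\frac{\log^3n}n\right)^{2v/p}\right\}.
\]
\end{theorem}

The added term is $O(\mathcal R_n)$ if $m\le n^{v/p-\eta}$ or $\sigma\ge n^{-v/p+\eta}$ for some fixed $\eta>0$. In particular, when $m$ is bounded, one estimator is minimax rate optimal for all $v\in(0,r+1]$ and all $\sigma\in[0,a/2]$, with no logarithmic loss.

\section{Discussion}
We have determined the order of the minimax risk for interval-censored regression and shown that boosting attains it without estimating a survivor function. The guarantees concern a new algorithm under random design and integrated loss. They are not guarantees for the smoothing spline algorithm of \citet{BYH2026}, and they do not address classification. Unlike \citet{Efromovich2024}, we do not identify a sharp constant.

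The proofs use the independence of the errors from the features, and the method uses each subject's whole inspection schedule rather than only the interval containing the event. We do not know whether the logarithm in Theorem \ref{thm3} can be removed. The weights are computable in polynomial time for fixed $p$ and $r$ (Appendix \ref{app:cc}), but the exponent grows with both, and we have not studied numerical performance.

\appendix
\numberwithin{equation}{section}
\section*{Appendices: Technical Details}

\section{Regularity Conditions}\label{app:rc}
The constants $a,B,B_1>0$ and $\kappa\ge1$ are fixed.
\begin{itemize}
\item[(C1)] The feature $X$ has a density on $[0,1)^p$ with values in $[1/\kappa,\kappa]$.
\item[(C2)] The error $\epsilon$ is independent of the pair formed by $X$ and the inspection schedule, $E(\epsilon)=0$, and $\var(\epsilon)\le\sigma^2$ with $0\le\sigma\le a/2$.
\item[(C3)] The inspection times satisfy (\ref{eq:visits}) for some $m\ge1/\kappa$.
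\item[(C4)] $\|\phi\|_\infty\le B$ and $\|\phi\|_{\mathcal W^{(v,2)}}\le B_1$, where $0<v\le r+1$. For noninteger $v$, the norm is the Sobolev--Slobodeckij norm.
\end{itemize}

Since $N_i(K)\le N_i(K)^2$, subdividing $K$ into short intervals in (\ref{eq:visits}) gives $E\{N_i(K)\mid X_i\}\le\kappa m|K|$. Hence the inspections have a conditional intensity $\lambda$ with
\begin{equation}\label{eq:lambda}
m\le\lambda(\cdot\mid x)\le\kappa m\quad\text{on }W.
\end{equation}
No regularity of $\lambda$ beyond measurability is used. Inspections of the same subject may be dependent; for instance, an equally spaced schedule with a uniformly distributed start satisfies (\ref{eq:visits}).

Some conditions of this kind are necessary. If all inspections lie on a fixed grid and $\epsilon=0$, values of $\phi$ between adjacent grid points cannot be distinguished. If $\epsilon=\pm\sigma$ with $\sigma$ so large that $Z$ always falls outside the range of the inspections, the law of the data does not depend on $\phi$.

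Finally, suppose that $Z$ is known to lie in a bounded interval $W_0\subseteq[-B,B]$ and that (\ref{eq:visits}) holds on $W_0$ only. Take $a=|W_0|$. Then $|\epsilon|\le a$ and $\var(\epsilon)\le a^2/4$, so $c_F=0$. Discard the inspections outside $W_0$ and extend the others periodically to $W$. The statuses at the added times are known. Every interval in $W$ is a union of boundedly many translates of subintervals of $W_0$, so (C3) holds with a larger $\kappa$. Theorems \ref{thm1} and \ref{thm3} then apply to $\phi$ itself.

\section{Piecewise Polynomials}
Let $\Pi_k^0$ be the $L_2(dx)$ projection onto $\mathcal P_k$. By (C1), $\|\cdot\|$ is equivalent to the $L_2(dx)$ norm. Rescaling each cube and using the equivalence of norms on polynomials shows that the eigenvalues of $E\{b_Q(X)b_Q(X)^\top\mid X\in Q\}$ lie in $[c,C]$, and that
\begin{equation}\label{eq:inverse}
\|h\|_\infty\le C2^{kp/2}\|h\|\quad(h\in\mathcal P_k),\qquad\|\Pi_k^0f\|_\infty\le C\|f\|_\infty .
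\end{equation}
The Bramble--Hilbert lemma \citep{DS1980} bounds the $L_2$ error of polynomial approximation on a cube of side $2^{-k}$ by $C2^{-kv}$ times the Sobolev seminorm of order $v\le r+1$ on that cube. Summing the squares over cubes gives the first of the bounds
\begin{equation}\label{eq:approx}
\|\phi-\Pi_k^0\phi\|\le C2^{-kv},\qquad\|\phi-\Pi_k^0\phi\|_\infty\le C2^{kp/2-kv},
\end{equation}
valid under (C4), with suprema understood as essential suprema. For $v\le p/2$, the second bound follows from $\|\phi\|_\infty\le B$ and (\ref{eq:inverse}). For $v>p/2$, it follows by summing $\|\Pi_{l+1}^0\phi-\Pi_l^0\phi\|_\infty\le C2^{lp/2-lv}$ over $l\ge k$. Both bounds also hold for $\phi^*$, since $\mathcal P_k$ contains the constants.

\section{Proofs of Theoretical Results}\label{app:proofs}
We repeatedly use $\omega(x+y)\le2\omega(x)+2\omega(y)$ for $x,y\geq0$, and $E\{\omega(|\xi|)\}\le\omega\{(E\xi^2)^{1/2}\}$. We write $\langle x,y\rangle$ for the closed interval with endpoints $x$ and $y$, in either order.

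\begin{proof}[Proof of Proposition \ref{prop1}]
The function $\Psi_0(t)=E\{\psi(\epsilon+t)\}$ is nondecreasing and $1$-Lipschitz. Since $|z-\psi(z)|=(|z|-a)_+\le z^2/(4a)$, we have $|\Psi_0(t)-t|\le(\sigma^2+t^2)/(4a)$. Put $t_0=\sigma^2/(3a)$, so that $t_0\le\sigma/6\le a/12$. Then $(\sigma^2+t_0^2)/(4a)\le t_0$, and hence $\Psi_0(-t_0)\le0\le\Psi_0(t_0)$. By Chebyshev's inequality, for almost every $|t|\le a/4$,
\[
\Psi_0'(t)=\Pr(|\epsilon+t|<a)\ge1-\frac{\sigma^2}{(3a/4)^2}\ge\frac12 .
\]
Thus $\Psi_0$ has a unique zero $-c_F$, and $|c_F|\le t_0$. In the two special cases, $\Psi_0(0)=0$.

It follows that $1/2\le\Psi(\delta)/\delta\le1$ for $0<|\delta|\le a/6$. For $a/6\le|\delta|\le2(B+a)$, monotonicity gives $|\Psi(\delta)|\ge a/12\ge\pi_0|\delta|$. Hence $\pi_0\le\Psi(\delta)/\delta\le1$ on the whole range, which proves (\ref{eq:contract}).
\end{proof}

In particular, $\|\phi^*\|_\infty\le B+a$ and $E(\epsilon^{*2})\le2\sigma^2$. The proof of Proposition \ref{prop2} rests on two lemmas. In both, we assume (C1)--(C3) and $\|\phi\|_\infty\le B$, the function $f$ is nonrandom, $Q\in\mathcal Q_k$, and $\mu=|\mathcal B|2^{-kp}$. Sums over $i$ run over $\mathcal B$, and $b_i=b_Q(X_i)$. Note that $\mu/\kappa\le|\mathcal B|P_X(Q)\le\kappa\mu$.

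\begin{lemma}\label{lem1}
For every $K\in\mathcal K$, the chosen weights satisfy $E\{\Imb_{Q,K}(w)^2\}\le C\mu\,\omega(|K|)$.
\end{lemma}

\begin{proof}
We use the following consequence of Theorems 2.6.7 and 2.14.1 of \citet{VW1996}. If $\mathcal G$ is a pointwise measurable VC-subgraph class with envelope $\bar G$, and $\zeta_1,\ldots,\zeta_N$ are independent and identically distributed, then
\begin{equation}\label{eq:maximal}
E\sup_{G\in\mathcal G}\Big|\sum_{i=1}^N\{G(\zeta_i)-EG(\zeta_i)\}\Big|^2\le CN\,E\{\bar G(\zeta_1)^2\},
\end{equation}
where $C$ depends only on the VC index.

Since $\bar f(X_i)+K\subseteq W$, the weights $w_{ij}^0=1/\lambda(U_{ij}\mid X_i)$ are feasible by (\ref{eq:lambda}). It therefore suffices to bound their imbalance. Let $A^0_{i,K}$ denote $A_{i,K}$ with these weights, let $\zeta_i$ consist of the features and inspection times of subject $i$, and put $z_i(\theta)=f(X_i)-\bar f(X_i)+b_i^\top\theta$. For a coordinate $b_{il}$ of $b_i$, define
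\[
G_\theta(\zeta_i)=b_{il}A_{i,K}^0\{z_i(\theta)\},\qquad G'_\theta(\zeta_i)=b_{il}\psi_K\{z_i(\theta)\}.
\]
By the definition of an intensity, $E\{G_\theta(\zeta_i)\mid X_i\}=G'_\theta(\zeta_i)$. Hence $\sum_i(G_\theta-G'_\theta)(\zeta_i)$ is the difference of two centered sums.

For fixed $\zeta_i$, both functions are nondecreasing in $b_i^\top\theta$. For every real $y$, the set $\{\theta:y<G_\theta(\zeta_i)\}$ is thus an open or closed half-space, the empty set, or $\mathbb R^s$. An arrangement of $N$ hyperplanes in $\mathbb R^s$ has $O(N^s)$ faces, which is less than $2^N$ for large $N$. So $\{G_\theta\}$ is VC-subgraph, with index bounded in terms of $s$, and the same holds for $\{G'_\theta\}$. Both classes are pointwise measurable: the functions are left-continuous in $b_i^\top\theta$ and $b_i\geq0$, so $\theta$ can be approximated coordinatewise from below by rational vectors.

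The two classes have envelopes $I(X_i\in Q)N_i(\bar f(X_i)+K)/m$ and $I(X_i\in Q)|K|$. By (\ref{eq:visits}), each has second moment at most $\kappa P_X(Q)\omega(|K|)$. Applying (\ref{eq:maximal}) to both classes and summing over the $s$ coordinates proves the lemma.
\end{proof}

Let $\Pi$ be the $L_2(P_X)$ projection onto $\mathcal P_k$, which acts separately on each cube. Define
\[
u=\phi^*-f,\qquad\delta=\phi^*-\bar f,\qquad u^\perp=u-\Pi u,
\]
\[
e_Q^2=E\{u(X)^2\mid X\in Q\},\qquad\rho_Q^2=E\{u^\perp(X)^2\mid X\in Q\}.
\]
Then $\rho_Q\le e_Q$ and $|\delta|\le\min\{|u|,2(B+a)\}$. A subscript $i$ on these functions denotes evaluation at $X_i$. Since $Z_i-\bar f(X_i)=\epsilon_i^*+\delta_i$, the error of the transformed response is
\[
\xi_i\triangleq A_i(\epsilon_i^*+\delta_i)-\Psi(\delta_i).
\]
To control it without reference to the weights, define the measure
\[
\nu_i(K)\triangleq m^{-1}\#\{j:T_{ij}\in K\cap[-a,a]\}+|K\cap[-a,a]|,
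\]
which depends on subject $i$ alone. If $K$ is an interval determined by $(X_i,\epsilon_i)$, then (C2), (\ref{eq:visits}) and (\ref{eq:lambda}) give
\begin{equation}\label{eq:nu}
E\{\nu_i(K)\mid X_i,\epsilon_i\}\le C|K|,\qquad E\{\nu_i(K)^2\mid X_i,\epsilon_i\}\le C\omega(|K|).
\end{equation}
Because $0\le w_{ij}\le1/m$, it follows that
\begin{equation}\label{eq:env}
|A_i(\epsilon_i^*+\delta_i)|\le\bar A_i\triangleq\nu_i(\langle0,\epsilon_i^*+\delta_i\rangle),\qquad E(\bar A_i^2\mid X_i\in Q)\le C\omega(\sigma+e_Q).
\end{equation}

\begin{lemma}\label{lem2}
For every $\Lambda\ge1$, with $C$ independent of $\Lambda$,
\[
\mu^{-2}E\Big|\sum_ib_i\xi_i\Big|^2\le C\left\{\rho_Q^2+\frac{e_Q^2}{\Lambda^2}+\frac{\omega(\sigma+\Lambda e_Q)}\mu\right\}.
\]
\end{lemma}

\begin{proof}
Condition on all features and inspection times in the batch. The weights are then fixed, and the $\epsilon_i^*$ are independent with their common law $F^*$. By (\ref{eq:env}), the trace of the conditional covariance of $\sum_ib_i\xi_i$ has expectation at most $C\mu\,\omega(\sigma+e_Q)$. The conditional mean is $\int\Sigma(z)\,dF^*(z)$, where
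\[
\Sigma(z)=\sum_ib_i(A_i-\psi)(z+\delta_i)=\sum_{K\in\mathcal K}\sum_ib_i(A_{i,K}-\psi_K)(z+\delta_i).
\]
By Jensen's inequality, it remains to bound $\int E|\Sigma(z)|^2dF^*(z)$. Fix $z$ and put $z_0=|z|+\Lambda e_Q$. Call a shell {\it inner} if $|K|\le z_0$, and {\it outer} otherwise.

For the inner shells, write $\Pi u=b_Q^\top\theta^*$ on $Q$. If $X_i\in Q$, then
\[
z+\delta_i-u_i^\perp=f(X_i)-\bar f(X_i)+b_i^\top\{\theta^*+(z,0,\ldots,0)^\top\},
\]
which is an argument of the form appearing in (\ref{eq:imb}). Replacing $z+\delta_i$ by this argument changes $\chi(t,\cdot)$ only for $t\in K_i\triangleq\langle z+\delta_i-u_i^\perp,z+\delta_i\rangle$, and then by at most one. The total contribution of the inner shells for subject $i$ therefore changes by at most $\nu_i(K_i)$, where $|K_i|=|u_i^\perp|$.

Every point $t$ of an outer shell $K$ satisfies $|t|>|K|>z_0$. The outer shells therefore contribute at most $\nu_i(K_i')$ for subject $i$, where $K_i'=\langle0,z+\delta_i\rangle\cap\{t:|t|>z_0\}$. This is an interval, and
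\[
|K_i'|\le(|\delta_i|-\Lambda e_Q)_+\le\min\{|\delta_i|,\ \delta_i^2/(\Lambda e_Q)\}.
\]
Hence $E(|K_i'|\mid X_i\in Q)\le e_Q/\Lambda$. This also holds when $e_Q=0$, since then $\delta=0$ almost everywhere on $Q$.

Combining the two kinds of shells,
\[
|\Sigma(z)|_\infty\le\sum_{K\text{ inner}}\Imb_{Q,K}(w)+\sum_iI(X_i\in Q)\{\nu_i(K_i)+\nu_i(K_i')\}.
\]
By Minkowski's inequality and Lemma \ref{lem1}, the first sum has $L_2$ norm at most
\[
C\mu^{1/2}\sum_{K\text{ inner}}\{|K|+(|K|/m)^{1/2}\}\le C\{\mu\,\omega(z_0)\}^{1/2},
\]
because the lengths of the shells decrease geometrically. The second sum has independent terms. By (\ref{eq:nu}), its mean is at most $C\mu(\rho_Q+e_Q/\Lambda)$ and its variance is at most $C\mu\,\omega(e_Q)$. Therefore
\[
E|\Sigma(z)|^2\le C\mu^2(\rho_Q^2+e_Q^2/\Lambda^2)+C\mu\,\omega(|z|+\Lambda e_Q).
\]
Integrating with respect to $F^*$ and using $E(\epsilon^{*2})\le2\sigma^2$ completes the proof.
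\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Let $\tilde u=u-\delta+\Psi(\delta)$, so that $\hat Y_i-f(X_i)=\tilde u_i+\xi_i$. By (\ref{eq:contract}), $|u-\tilde u|\le(1-\pi_0)|u|$ pointwise. Since $u-\Pi\tilde u=u^\perp+\Pi(u-\tilde u)$ is an orthogonal decomposition,
\begin{equation}\label{eq:pop}
\|u-\Pi\tilde u\|^2\le\|u^\perp\|^2+(1-\pi_0)^2\|u\|^2 .
\end{equation}

We next compare the fitted increment with $\Pi\tilde u$. Fix $Q$ and write $\Pi\tilde u=b_Q^\top\beta$ on $Q$. Since $|\tilde u|\le2|u|$, we have $|\beta|\le Ce_Q$. With $G=\sum_ib_ib_i^\top$ and $I_s$ the identity matrix, (\ref{eq:step}) gives
\begin{equation}\label{eq:ridge}
\hat\theta_Q-\beta=(G+I_s)^{-1}\Big\{-\beta+\sum_ib_i(\tilde u_i-b_i^\top\beta)+\sum_ib_i\xi_i\Big\}.
\end{equation}
The terms of the first sum are independent, and they are centered by the definition of $\Pi$. That sum thus has second moment at most $C\mu e_Q^2$.

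Let $G^{(-i)}=G-b_ib_i^\top$. As $|\mathcal B|\ge2$, the smallest eigenvalue of $E\{G^{(-i)}\}$ is at least $2c_0\mu$ for a constant $c_0>0$. Each entry of $G^{(-i)}$ is a sum of independent variables in $[0,1]$ with total variance at most $\kappa\mu$. Bernstein's inequality, applied entrywise, gives
\begin{equation}\label{eq:gram}
\Pr\{\lambda_{\min}(G^{(-i)})<c_0\mu\}\le C\exp(-c\mu).
\end{equation}
Let $\mathcal A=\{\lambda_{\min}(G)\ge c_0\mu\}$. By (\ref{eq:ridge}) and Lemma \ref{lem2},
\begin{equation}\label{eq:good}
E\{I(\mathcal A)|\hat\theta_Q-\beta|^2\}\le C\{\rho_Q^2+e_Q^2/\Lambda^2+\omega(\sigma+\Lambda e_Q)/\mu\}.
\end{equation}
To handle $\mathcal A^c$, compare the objective in (\ref{eq:step}) at $\hat\theta_Q$ and at $0$. This yields
\[
|\hat\theta_Q|^2\le\sum_iI(X_i\in Q)\{\hat Y_i-f(X_i)\}^2\le\sum_iI(X_i\in Q)(2|u_i|+\bar A_i)^2 .
\]
For each $i$, $\mathcal A^c$ is contained in the event in (\ref{eq:gram}), which is independent of the $i$th term on the right. Hence, by (\ref{eq:env}),
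\[
E\{I(\mathcal A^c)|\hat\theta_Q-\beta|^2\}\le C\mu\exp(-c\mu)\,\omega(\sigma+e_Q)\le C\omega(\sigma+e_Q)/\mu .
\]
So (\ref{eq:good}) holds without the indicator. Moreover,
\[
\frac{\omega(\sigma+\Lambda e_Q)}\mu\le\frac{2V}\mu+\frac{2\Lambda^2e_Q^2}\mu+\frac{2\Lambda e_Q}{m\mu}\le\frac{2V}\mu+\frac{2\Lambda^2e_Q^2}\mu+\frac{e_Q^2}{\Lambda^2}+\frac{\Lambda^4}{(m\mu)^2}.
\]
Multiplying by $P_X(Q)$ and summing over $Q$, we obtain
\begin{equation}\label{eq:stoch}
E\|f^+-f-\Pi\tilde u\|^2\le C\left\{\|u^\perp\|^2+\left(\frac1{\Lambda^2}+\frac{\Lambda^2}\mu\right)\|u\|^2+\frac V\mu+\frac{\Lambda^4}{(m\mu)^2}\right\}.
\end{equation}

Finally, $\phi^*-f^+=(u-\Pi\tilde u)-(f^+-f-\Pi\tilde u)$. Combine (\ref{eq:pop}) and (\ref{eq:stoch}) using $(x+y)^2\le x^2/(1-\pi_0)+y^2/\pi_0$. The resulting coefficient of $\|u\|^2$ is $1-\pi_0+C(\Lambda^{-2}+\Lambda^2/\mu)/\pi_0$. Choose first $\Lambda$ and then $\mu_0$ so large that this is at most $\gamma=1-\pi_0/2$. Since $\|u^\perp\|=\dist(\phi^*-f,\mathcal P_k)$, the proposition follows.
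\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Choose $N_0\ge4\mu_0$ so large that $n\ge N_0$ implies $n\ge4\mu_0\tilde t^{\,2}$. Then $n_q\ge n/(4q^2)\ge\mu_0$ for all $q\le\tilde t$. Let $\mu_{(q)}=n_q2^{-k_qp}$. If $k_q=0$, then $\mu_{(q)}=n_q\ge\mu_0$. Otherwise $2^{-k_qp}\ge q^2/D$, and so $\mu_{(q)}\ge n/(4D)\ge\mu_0$. In both cases,
\[
\mu_{(q)}\ge\frac n{4q^2D},\qquad2^{-k_q}\le4q^22^{-J}.
\]
Each batch is independent of the earlier ones, so Proposition \ref{prop2} applies conditionally at every iteration. The depths are nondecreasing in $t$ and the spaces $\mathcal P_k$ are nested, so $f^{(t-1)}-f^{(0)}\in\mathcal P_{k_q}$. Iterating, we find that for any nonrandom starting value,
\begin{equation}\label{eq:unroll}
E\|\hat f_J-\phi^*\|^2\le\gamma^{\tilde t}\|f^{(0)}-\phi^*\|^2+C\sum_{q=1}^{\tilde t}\gamma^{q-1}\left\{\dist^2(\phi^*-f^{(0)},\mathcal P_{k_q})+\frac{q^2VD}n+\frac{q^4D^2}{(nm)^2}\right\}.
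\end{equation}
For $f^{(0)}=0$, (\ref{eq:approx}) bounds the squared distance by $Cq^{4v}D^{-2v/p}$. Also $\gamma^{\tilde t}\le Cn^{-2v/p}\le CD^{-2v/p}$, because $\tilde t\ge\log^2n$. Every fixed power of $q$ is summable against $\gamma^{q-1}$, which proves (\ref{eq:thm1}).

By (C2) and (C3), $V\le C$ and $m\ge1/\kappa$. Hence
\begin{equation}\label{eq:Dstar}
D_*\ge cn^{p/(2v+p)},\qquad\text{and}\qquad\max\left\{\frac{VD}n,\left(\frac D{nm}\right)^2\right\}\le D_*^{-2v/p}\quad\text{for }D\le D_*,
\end{equation}
where the second assertion follows from the definition of $D_*$. For $n\ge n_0$, the stated $J$ is nonnegative, and $2^{-p}D_*/N_0<D\le D_*/N_0\le n/N_0$. Substitution in (\ref{eq:thm1}) gives the bound $C\mathcal R_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) Let $F_\sigma$ have density $f_\sigma(z)=\sigma^{-1}\cos^2\{\pi z/(2\sigma)\}$ on $[-\sigma,\sigma]$, and let $F_0$ be the point mass at zero. Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $\mathsf h^2/2\le{\rm TV}\le\mathsf h$.

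Fix $x$ and compare the conditional laws of one observation given $X=x$ under $\phi(x)=0$ and under $\phi(x)=y$, where $|y|\le\eta\le B$ and $\eta>0$. We claim that
\begin{equation}\label{eq:hell}
\mathsf h^2\le C\min(1,\ m\eta,\ \eta^2/V).
\end{equation}
Couple the two observations by using the same error and the same inspections. They differ only if an inspection lies in $\langle\epsilon,\epsilon+y\rangle\subseteq W$, which has probability at most $\kappa m\eta$. Thus $\mathsf h^2\le C\min(1,m\eta)$, which settles the case $\sigma=0$.

Suppose next that $\eta\le\sigma$, and condition on the inspections. The two laws coincide unless an inspection lies in $[-2\sigma,2\sigma]$, an event of probability at most $\min(1,4\kappa m\sigma)$. On that event, the data processing inequality bounds the conditional squared Hellinger distance by
\[
\int\left\{\sqrt{f_\sigma(z)}-\sqrt{f_\sigma(z-y)}\right\}^2dz\le y^2\int\left\{\left(\sqrt{f_\sigma}\right)'\right\}^2=\frac{\pi^2y^2}{4\sigma^2}.
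\]
Hence $\mathsf h^2\le C\min(1,m\sigma)\eta^2/\sigma^2$. For $\eta>\sigma>0$, the same inequality follows from $\mathsf h^2\le C\min(1,m\eta)$. Since $\min(1,m\sigma)/\sigma^2\le2/V$, this proves (\ref{eq:hell}).

For a large constant $C_1\geq1$, put $N=\lceil(C_1D_*)^{1/p}\rceil$ and partition $\mathcal X$ into $D=N^p$ congruent cubes. Let $\varphi\ne0$ be a smooth function with compact support in $(0,1)^p$, with $\int\varphi=0$ and $|\varphi|\le1$. Let $\varphi_1,\ldots,\varphi_D$ be its copies on these cubes, obtained by rescaling the argument. For $\vartheta\in\{0,1\}^D$, set
\[
\phi_\vartheta=\eta\sum_{l=1}^D\vartheta_l\varphi_l,\qquad\eta=c_1N^{-v}=c_1D^{-v/p}.
\]
The supports are disjoint, so $\|\phi_\vartheta\|_{\mathcal W^{(k,2)}}\le C\eta N^k$ for integers $0\le k\le\lceil v\rceil$. By interpolation, this also holds for $k=v$. Thus (C4) holds if $c_1\le1$ is small enough.

If $\vartheta$ and $\vartheta'$ differ in one coordinate, then (\ref{eq:hell}) and (C1) bound the squared Hellinger distance between the laws of the two samples by
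\[
C\min\left\{\frac nD,\ \frac{nm}{D^{1+v/p}},\ \frac n{VD^{1+2v/p}}\right\}\le\frac C{C_1}.
\]
Indeed, one of the three entries equals $1$ at $D=D_*$, each decreases at least as fast as $1/D$, and $D\ge C_1D_*$. Choose $C_1$ so that the total variation distance is at most $1/2$. Assouad's lemma \citep[Theorem 2.12]{Tsybakov2009} then states that every $\{0,1\}^D$-valued estimator has expected Hamming error at least $D/4$ for some $\vartheta$.

Given $\hat f$, put $\hat\vartheta_l=\int\hat f\varphi_l/(\eta\int\varphi_l^2)$. In $L_2(dx)$, the $\varphi_l$ are orthogonal to one another and to the constants. By Bessel's inequality and (C1),
\[
\inf_{y\in\mathbb R}\|\hat f-\phi_\vartheta-y\|^2\ge\frac{c\eta^2}D\sum_{l=1}^D(\hat\vartheta_l-\vartheta_l)^2 .
\]
Round each $\hat\vartheta_l$ to the nearer of $0$ and $1$. Every wrongly rounded coordinate contributes at least $1/4$ to the sum. The maximal risk is therefore at least $c\eta^2$. By (\ref{eq:Dstar}), $D\le CD_*$, so $\eta^2\ge c\mathcal R_n$.

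(b) By (C3), $\bar u\ge B+2a>0$. For $z\in\{2\bar u,3\bar u\}$, let $Z$ be independent of the features and inspections, and equal to $z$ with probability $\alpha=c_2\sigma^2$ and to $0$ otherwise. Then $\phi\equiv\alpha z$ and $\var(\epsilon)\le9\alpha\bar u^2$, so (C2) and (C4) hold if $c_2$ is small enough. Both values of $z$ exceed every inspection time and give the same law of the data. The two regression functions differ by $\alpha\bar u$. Hence every estimator has risk at least $(\alpha\bar u)^2/4$ under one of them.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
The upper bounds follow from Theorem \ref{thm1} and Proposition \ref{prop1}, and Algorithm \ref{alg1} does not use the law of the features and inspections. The lower bounds follow from Theorem \ref{thm2}, since $F_\sigma$ satisfies (C2), is symmetric, and is supported in $[-a,a]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
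Let $\bar\sigma=\max(\sigma,n^{-v/p})$. Then $\mathcal R_n^0$ is within a factor of two of $(\bar\sigma^2/n)^{2v/(2v+p)}$. If $m\bar\sigma\ge c$, then $V\le C\bar\sigma^2$ and
\[
(nm)^{-2v/(v+p)}\le C(\bar\sigma/n)^{2v/(v+p)}\le C(\bar\sigma^2/n)^{2v/(2v+p)},
\]
where the last step is equivalent to $\bar\sigma\ge n^{-v/p}$. Thus $\mathcal R_n\le C\mathcal R_n^0$.

Conversely, if $\bar\sigma=\sigma$, the first term of $\mathcal R_n$ is at least $(m\bar\sigma)^{-2v/(2v+p)}\mathcal R_n^0/2$. Otherwise the second term is at least $(m\bar\sigma)^{-2v/(v+p)}\mathcal R_n^0/2$. So the ratio diverges along any subsequence on which $m\bar\sigma\to0$.
\end{proof}

For Theorem \ref{thm3}, we first show that the loss of concordance measures the squared error up to an additive constant, whatever the error distribution.

\begin{lemma}\label{lem3}
Assume (C1)--(C4). Let $f$ be nonrandom with $\|f\|_\infty\le C_0$. Put $e^2=\var\{(f-\phi)(X)\}$, and let $H$ be the essential oscillation of $f-\phi$. For a block of size $n'\ge2$, the statistic $\hat{\mathcal E}_l(f)=\hat C_l(\phi)-\hat C_l(f)$ satisfies
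\[
ce^2\le E\{\hat{\mathcal E}_l(f)\}\le Ce^2,\qquad\var\{\hat{\mathcal E}_l(f)\}\le C\left[e^2\,\frac{\omega(\sigma+H)}{n'}+\left\{\frac{\omega(\sigma+H)}{n'}\right\}^2\right],
\]
where $c$ may also depend on $C_0$.
\end{lemma}

\begin{proof}
Put $t_{ij}=U_{ij}-\phi(X_i)$ and $\Gamma=(f-\phi)(X_1)-(f-\phi)(X_2)$. Then $E(\Gamma^2)=2e^2$ and $|\Gamma|\le H\le2(C_0+B)$ almost surely. The statistic $\hat{\mathcal E}_l(f)$ is a $U$-statistic with the symmetric kernel
\[
h=m^{-2}\sum_{j,j'}\{I(\epsilon_1\le t_{1j})-I(\epsilon_2\le t_{2j'})\}\{\sign(t_{1j}-t_{2j'})-\sign(t_{1j}-t_{2j'}-\Gamma)\},
\]
where only inspections in $W$ are counted. By independence and the monotonicity of $F$,
\[
E(h\mid X_1,X_2)=\frac2{m^2}\iint|F(t_1)-F(t_2)|\,I(t_1-t_2\in\langle0,\Gamma\rangle)\prod_{i=1}^2\lambda\{t_i+\phi(X_i)\mid X_i\}\,dt_1dt_2 .
\]
Here $t_i$ ranges over $W-\phi(X_i)$, which contains $[-2a,2a]$. For $y>0$, Fubini's theorem gives $\int_{\mathbb R}\{F(t+y)-F(t)\}dt=y$. For $0<y\le a$, it also gives
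\[
\int_{-2a}^{2a-y}\{F(t+y)-F(t)\}\,dt\ge y\Pr(|\epsilon|\le a)\ge\frac{3y}4 .
\]
With (\ref{eq:lambda}), we obtain $\frac34\min(|\Gamma|,a)^2\le E(h\mid X_1,X_2)\le\kappa^2\Gamma^2$. Since $\Gamma$ is bounded, the bounds on the mean follow.

For the variance, note that $h=0$ when $\Gamma=0$. In general, a nonzero summand of $h$ requires $|t_{1j}-t_{2j'}|\le|\Gamma|$ and unequal statuses. These imply either $\epsilon_1\le t_{1j}<\epsilon_2+|\Gamma|$ or $\epsilon_2-|\Gamma|\le t_{1j}<\epsilon_1$. Hence, with $\Omega=|\epsilon_1|+|\epsilon_2|+|\Gamma|$,
\begin{equation}\label{eq:count}
|h|\le2m^{-2}\,\#\{(j,j'):|t_{1j}|\le\Omega,\ |t_{1j}-t_{2j'}|\le|\Gamma|\}.
\end{equation}
Averaging (\ref{eq:count}) over the inspections of subject 2 gives at most $4\kappa|\Gamma|m^{-1}\#\{j:|t_{1j}|\le\Omega\}$. By Jensen's inequality, (\ref{eq:visits}) and (C2),
\[
E[\{E(h\mid\mathcal O_1)\}^2]\le CE\{\Gamma^2\omega(\Omega)\}\le Ce^2\omega(\sigma+H).
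\]

Now condition on $X_1,X_2,\epsilon_1,\epsilon_2$, with $\Gamma\ne0$, and cover $[-\Omega,\Omega]$ by at most $3\Omega/|\Gamma|$ intervals of length $|\Gamma|$. The count in (\ref{eq:count}) is at most a sum, over these intervals, of the number of $t_{1j}$ in the interval times the number of $t_{2j'}$ in the concentric interval of length $3|\Gamma|$. The two factors are conditionally independent, and each has conditional second moment at most $Cm^2\omega(|\Gamma|)$. By Minkowski's inequality, the conditional $L_2$ norm of $h$ is at most
\[
C(\Omega/|\Gamma|)\,\omega(|\Gamma|)=C\Omega(|\Gamma|+1/m).
\]
Thus $E(h^2)\le C(\sigma+H)^2(H+1/m)^2\le C\omega(\sigma+H)^2$. Hoeffding's variance formula bounds the variance of the $U$-statistic by $4E[\{E(h\mid\mathcal O_1)\}^2]/n'+4E(h^2)/n'^2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $J_\circ$ be the largest $J\in\mathcal J$ with $2^{Jp}\le D_*$. Put $D_\circ=2^{J_\circ p}$ and $\tilde{\mathcal R}=D_\circ^{-2v/p}$, so that
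\[
n^{-2v/p}\le\tilde{\mathcal R}\le C\{\mathcal R_n+(\log^3n/n)^{2v/p}\}.
\]
By (\ref{eq:Dstar}), for $n\ge n_0$,
\begin{equation}\label{eq:Dcirc}
D_\circ\ge\log^5n,\qquad VD_\circ/n\le\tilde{\mathcal R},\qquad\pen_{J_\circ}\le\tilde{\mathcal R}.
\end{equation}
Let $e_J=\inf_{y\in\mathbb R}\|f_J-\phi-y\|$. Truncation does not increase the distance to $\phi^*$, and $\Pi_J^0$ is bounded in $\|\cdot\|$. Theorem \ref{thm1} and (\ref{eq:approx}) therefore give
\begin{equation}\label{eq:oracle}
E(e_{J_\circ}^2)\le E\|f_{J_\circ}-\phi^*\|^2\le C\tilde{\mathcal R}.
\end{equation}
By (\ref{eq:inverse}), $\|f_J\|_\infty\le C$ for every $J$.

Condition on the first part of the sample and fix $J\in\mathcal J$. Put $k=\max(J,J_\circ)$, $D'=2^{kp}$ and $x_J=e_J^2+\pen_J+\tilde{\mathcal R}$. If $y$ attains the infimum defining $e_J$, then $f_J-y-\Pi_k^0\phi\in\mathcal P_k$. So (\ref{eq:inverse}) and (\ref{eq:approx}) show that the oscillation $H_J$ of $f_J-\phi$ satisfies
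\[
H_J\le C\sqrt{D'}\,(e_J+2^{-kv})\le C\sqrt{D'x_J}.
\]
We have $n'\ge cn/\log^2n$, $\log^5n\le D'\le n/\log^3n$ and $\{D'/(nm)\}^2\le x_J$. Together with (\ref{eq:Dcirc}), these give
\[
\frac{\omega(\sigma+H_J)}{n'}\le C\log^2n\left\{\frac Vn+\frac{D'}n\,x_J+\frac1{\sqrt{D'}}\cdot\frac{D'}{nm}\sqrt{x_J}\right\}\le\frac{Cx_J}{\sqrt{\log n}}.
\]
By Lemma \ref{lem3}, the standard deviation of $\hat{\mathcal E}_l(f_J)$ is at most $C(\log n)^{-1/4}x_J$. For $n\ge n_0$, Chebyshev's inequality then shows that each block satisfies
\begin{equation}\label{eq:block}
ce_J^2-\tilde{\mathcal R}\le\hat{\mathcal E}_l(f_J)+\pen_J\le Cx_J
\end{equation}
with probability at least $8/9$.

The blocks are independent. By Hoeffding's inequality, outside an event of probability at most $|\mathcal J|\exp(-cL)\le C\tilde{\mathcal R}$, every $J\in\mathcal J$ satisfies (\ref{eq:block}) in more than three quarters of the blocks. Any two indices then satisfy it simultaneously in more than half of the blocks. The middle expression in (\ref{eq:block}) equals $\hat M_l(J)+\hat C_l(\phi)$, and $\hat C_l(\phi)$ cancels in differences. By the definition of $\hat J$,
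\begin{align*}
ce_{\hat J}^2-\tilde{\mathcal R}-Cx_{J_\circ}&\le\med_l\{\hat M_l(\hat J)-\hat M_l(J_\circ)\}\\
&\le\max_{J'\in\mathcal J}\med_l\{\hat M_l(J_\circ)-\hat M_l(J')\}\le Cx_{J_\circ}+\tilde{\mathcal R}.
\end{align*}
On the exceptional event, $e_{\hat J}\le C$. Taking expectations and using (\ref{eq:Dcirc}) and (\ref{eq:oracle}), we conclude that $E(e_{\hat J}^2)\le C\tilde{\mathcal R}$.

Finally, condition on the first two parts and apply (\ref{eq:unroll}) to the third, with final depth $0$ and $f^{(0)}=f_{\hat J}$. Since $\mathcal P_0$ contains the constants, $\dist(\phi^*-f_{\hat J},\mathcal P_0)\le e_{\hat J}$. Hence
\[
E\|\hat f^{\rm AD}-\phi^*\|^2\le C\left\{n^{-2v/p}+E(e_{\hat J}^2)+V/n+(nm)^{-2}\right\}\le C\tilde{\mathcal R}.\qedhere
\]
\end{proof}

\section{Computational Complexity}\label{app:cc}
Only pairs $(Q,K)$ that contain an inspection require weights. Fix such a pair, and let $N$ be the total number of subjects and inspections involved. Consider the hyperplanes in $\mathbb R^s$ on which $f(X_i)-\bar f(X_i)+b_Q(X_i)^\top\theta$ equals some $T_{ij}\in K$ or an endpoint of $K$. Their arrangement has $O(N^s)$ faces.

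On each face, every coordinate of the sum in (\ref{eq:imb}) is a linear function of $w$ plus a bounded affine function of $\theta$. The supremum and infimum of the affine part over the face can be found by linear programming. Minimizing (\ref{eq:imb}) is therefore a linear program with $O(N^s)$ constraints, and the minimizer of smallest norm solves a convex quadratic program of the same size. For fixed $p$ and $r$, Algorithm \ref{alg1} thus runs in time polynomial in the number of subjects and inspections.

\end{document}
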